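# A Short Proof of the Sampling Bound for Multi-stage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-stage stochastic program the input is revealed gradually, and a decision is taken after each revelation. Swamy and Shmoys proved that, for a broad class of such linear programs with a fixed number of stages, the Sample Average Approximation (SAA) method finds a near-optimal first-stage decision from polynomially many black-box samples, however the stages are correlated. Their proof alternates between primal problems and non-linear duals, and compares the approximate subgradients of both.

We give a short proof whose only external tool is Hoeffding's inequality. It shows that the sample average objective, once a constant is subtracted from it, is everywhere within a factor close to 1 of the true objective. This property passes through a minimization with no loss, and through a sample average with a controlled loss. The proof uses no duality, subgradients or convexity. It also removes the additive error and the boundedness assumption from the theorem, and applies to integer programs.

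## 1 Introduction

Multi-stage stochastic programs describe planning problems in which information arrives over time and resources can be bought along the way. In the $k$-stage set cover problem, for example, nature follows a random root-leaf path in a tree with $k$ levels. At each node we may buy sets, at prices that depend on the node, and the sets bought along the path must cover the elements demanded at the leaf. The aim is to minimize the expected cost. The tree may be exponentially large, and is available only through a black box that draws a random continuation from a given node. Prices rise by a factor of at most $\lambda$ from one stage to the next.

The SAA method draws a small subtree and solves the problem on that subtree. The main theorem of Swamy and Shmoys [10, Theorem 7.5] concerns a class of $k$-stage linear programs that includes fractional set cover. It says that, with probability at least $1-\delta$, every optimal first-stage decision of the sampled problem has true cost at most $(1+\gamma)OPT+\epsilon$. For fixed $k$, the number of samples is polynomial in the input size, $\lambda$, $1/\gamma$, $\ln(1/\epsilon)$ and $\ln(1/\delta)$.

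Our main result is a simpler proof of this theorem, for the same programs and the same algorithm. We obtain it with $\epsilon=0$, using

$$O_k\left(\lambda^{k(k-1)}\left(\frac{m\ln(2m\lambda/\gamma)+\ln(1/\delta)}{\gamma^2}\right)^{k-1}\right) \tag{1}$$

samples, where $m$ is the number of first-stage variables and $O_k$ hides a factor depending only on $k$.

The proof in [10] shows that the true and sampled objectives have similar subgradients. Subgradients come from dual solutions, so each stage requires a sampling theorem for a dual problem as well. That proof therefore constructs a non-linear dual containing a primal problem with one stage fewer, proves strong duality, and perturbs the dual to keep its price ratios bounded. It then converts closeness of subgradients into near-optimality, once for the dual and once for the primal.

We compare the values of the two objectives, *up to an additive constant*. This makes all of those steps unnecessary. The induction needs a two-line lemma about minimization and an analysis of the samples drawn at a single node.

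Several ingredients come from work on two stages, where Shmoys and Swamy [9] gave an approximation scheme based on the ellipsoid method. Kleywegt, Shapiro and Homem-de-Mello [4] bound the sample size of SAA through differences of costs. Nemirovski and Shapiro [6] obtain a polynomial SAA bound for the class of [9] from large-deviation estimates. The closest antecedent is the 2-stage proof of Charikar, Chekuri and Pál [2]. We take two ideas from it: measuring recourse costs against the empty first-stage decision, and treating separately the outcomes whose cost is far above the mean.

In these 2-stage arguments, the recourse cost of each sampled outcome is exact. With more stages it is itself an estimate, whose error can be large on expensive outcomes. What we add is an invariant that survives minimization (Lemma 4.1), and a way to average the inherited errors (Lemma 5.2).

For more than two stages, Shapiro [8] bounds the sample size when the stages are independent. Şen, Hu and Kuhn [7] give uniform bounds for nested sampling with dependent stages, under Lipschitz and sub-Gaussian assumptions. These results concern additive error, and their parameters need not be polynomially bounded here. We know of no earlier proof of the theorem for $k\ge3$ other than that of [10].

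## 2 Preliminaries

Vector inequalities are coordinatewise. Unless stated otherwise, functions are real-valued and defined on $\mathbb R^m_{\ge0}$.

**Definition 2.1** *Let $g\ge0$ and $0\le\eta<1$. A function $\widehat g$ is $\eta$-close to $g$ if there is a constant $\sigma$, called the shift, such that*

$$(1-\eta)\,g(z)\ \le\ \widehat g(z)-\sigma\ \le\ (1+\eta)\,g(z)\qquad\text{for all } z\ge\mathbf 0 .$$

**Lemma 2.2 (Hoeffding [3])** *The average of $N$ independent copies of a random variable with values in $[0,b]$ differs from its expectation by more than $\eta b$ with probability at most $2e^{-2\eta^2N}$.*

## 3 The Sample Average Approximation method

We consider the class of programs in [10, Section 7]. There is a finite tree with $k\ge2$ levels and root $r$ at level 1. Each node $v\ne r$ has probability $q_v$ conditional on its parent. Each node $u$ has a price vector $w^u\in\mathbb R^m_{\ge0}$, and $w^v\le\lambda w^u$ for every child $v$ of $u$, where $\lambda\ge1$.

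Earlier decisions affect a node only through their sum $z$, which we call the *stock*. The optimal expected cost from node $u$ onward is

$$f_u(z)=\inf\big\{w^u\cdot y+c^u\cdot s\ :\ y,s\ge\mathbf 0,\ \ D^us+T^u(z+y)\ge j^u\big\}$$

if $u$ is a leaf, and

$$f_u(z)=\inf\Big\{w^u\cdot y+\sum_{v\in\mathsf{child}(u)}q_vf_v(z+y)\ :\ y\ge\mathbf 0,\ \ T^u(z+y)\ge j^u\Big\}$$

if $u$ is neither a leaf nor the root. For non-leaf and non-root nodes respectively, define

$$h_u(z)=w^u\cdot z+\sum_{v\in\mathsf{child}(u)}q_vf_v(z)\qquad\text{and}\qquad g_u(z)=w^u\cdot z+f_u(z).$$

The problem is to minimize $h=h_r$ over a nonempty set $\mathcal P\subseteq\mathbb R^m_{\ge0}$. Its optimal value is $OPT$. As in [10], we assume for each $u\neq r$ that

- (a) $T^u\ge\mathbf 0$, and
- (b) $0\le f_u(z)<\infty$ whenever $z$ is *reachable*, that is, the sum of feasible decisions at the proper ancestors of $u$.

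We do not need the further assumption of [10] that decisions lie in a ball of known radius. For convenience, we replace $f_u$ by $\max(f_u,0)$ at each leaf, so that all the functions above are nonnegative at unreachable stocks too. By (b), this changes no value at a reachable stock, whatever the probabilities are.

The SAA method builds a subtree from the root down. At each sampled node $u$ of level $i<k$, it draws $N_i$ children independently from the conditional distribution. It replaces $q_v$ by the fraction $\widehat q_v$ of these draws that equal $v$, and continues from each child that was drawn. Let $\widehat f_u,\widehat g_u,\widehat h_u$ and $\widehat h$ be the functions defined by these probabilities. The method returns a minimizer of $\widehat h$ over $\mathcal P$. At a leaf, $\widehat f_u=f_u$.

Extra stock never hurts, and it saves at most its current price.

**Claim 3.1** *For every $u\ne r$, the function $f_u$ is finite, and*

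$$f_u(z+d)\ \le\ f_u(z)\ \le\ f_u(z+d)+w^u\cdot d\qquad\text{for all }z,d\ge\mathbf 0.$$

*The same holds for $\widehat f_u$ at every sampled node $u\ne r$.*

**Proof :** We use induction from the leaves. By (a), a decision that is feasible at stock $z$ is feasible at $z+d$, and by induction it costs no more there. Conversely, if $y$ is feasible at $z+d$, then $y+d$ is feasible at $z$ (with the same $s$ at a leaf). It produces the same new stock and costs $w^u\cdot d$ more. This proves both inequalities, and taking the maximum with 0 at a leaf preserves them.

By (b), some stock admits a feasible decision at $u$. The two moves above then show that every stock does, so finiteness follows by induction. The argument applies to any probabilities, and hence to $\widehat f_u$. ■

**Proof details** A rare outcome with a huge unavoidable cost can dominate $h$ and never be sampled, so $\widehat h$ need not approximate $h$. Such an outcome, however, adds nearly the same amount to the cost of every decision, and the shift in Definition 2.1 absorbs it. We prove that $\widehat h_u$ is close to $h_u$ from the leaves up. Section 4 passes from $h_u$ to $g_u$. Section 5 passes from the functions $g_v$ of the children to the function $h_u$ of their parent. Section 6 combines the two steps.

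## 4 Sufficiency of closeness up to a shift

**Lemma 4.1** *Let $u$ be a sampled non-leaf node, and suppose that $\widehat h_u$ is $\eta$-close to $h_u$.*

*(i) If $u\ne r$, then $\widehat g_u$ is $\eta$-close to $g_u$.*

*(ii) If $u=r$, then every minimizer $\widehat x$ of $\widehat h$ over $\mathcal P$ satisfies $h(\widehat x)\le\frac{1+\eta}{1-\eta}\,OPT$.*

**Proof :** We have $(1-\eta)h_u\le\widehat h_u-\sigma\le(1+\eta)h_u$ for some $\sigma$. The numbers $g_u(z)$ and $\widehat g_u(z)$ are the infima of $h_u$ and $\widehat h_u$ over the same set $\{z'\ge z: T^uz'\ge j^u\}$, so taking infima over this set gives (i). Taking infima over $\mathcal P$ in the upper bound gives $(1-\eta)h(\widehat x)\le\widehat h(\widehat x)-\sigma\le(1+\eta)OPT$, which is (ii). ■

## 5 The SAA bound at a single node

Fix a non-leaf node $u$ and $\eta\in(0,1)$. Write $\mathrm E$ for the expectation over a random child $v$ of $u$, and $\widehat{\mathrm E}$ for the average over $N$ independent draws of $v$. Define

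$$\|z\|=\lambda\,w^u\cdot z,\qquad a_v=f_v(\mathbf 0),\qquad M=\mathrm E\,a_v,\qquad S_v(z)=f_v(\mathbf 0)-f_v(z).$$

Thus $S_v(z)$ is the saving that stock $z$ brings in outcome $v$. Claim 3.1 and $f_v\ge 0$ give

$$0\le S_v(z)\le\min(\|z\|,a_v)\qquad\text{and}\qquad 0\le S_v(z+d)-S_v(z)\le\|d\|. \tag{2}$$

We call the draws at $u$ *$\eta$-good* if they have the following two properties:

$$\widehat{\mathrm E}\min(t,a_v)\le2\max(M,\eta t)\qquad\text{for all }t\ge0, \tag{A}$$

$$\big|\widehat{\mathrm E}\,S_v(z)-\mathrm E\,S_v(z)\big|\le2\eta\max(M,\|z\|)\qquad\text{for all }z\ge\mathbf 0. \tag{B}$$

Both properties refer only to the true functions $f_v$, so they do not depend on the draws made further down the tree.

**Lemma 5.1** *Let $0<\beta<1$. The draws at $u$ are $\eta$-good with probability at least $1-\beta$, provided that*

$$N\ \ge\ \mathcal N(\eta,\beta):=\frac{m\ln(1+m/\eta^2)+\ln(4/\beta)}{2\eta^2}.$$

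**Proof :** If $M=0$, then $a_v$ and $S_v$ vanish almost surely and there is nothing to prove. Otherwise let $L=M/\eta$. Let $G$ be the grid of points $z\ge\mathbf 0$ with $\|z\|\le L$ such that each $\lambda w^u_\ell z_\ell$ is an integer multiple of $\eta M/m$, and $z_\ell=0$ whenever $w^u_\ell=0$. Then $|G|\le(1+m/\eta^2)^m$.

Apply Lemma 2.2 to $\min(L,a_v)\in[0,L]$, and to $S_v(z)\in[0,\|z\|]$ for each $z\in G$. Except with probability at most $2(|G|+1)e^{-2\eta^2N}\le\beta$, we have

$$\widehat{\mathrm E}\min(L,a_v)\le M+\eta L=2M,\qquad \big|\widehat{\mathrm E}\,S_v(z)-\mathrm E\,S_v(z)\big|\le\eta\|z\|\quad\text{for all }z\in G.$$

Property (A) follows from the first bound, since $\min(t,a_v)\le\max(1,t/L)\min(L,a_v)$.

For (B), suppose first that $\|z\|>L$, that is, $M<\eta\|z\|$. By (2) and (A), $0\le\widehat{\mathrm E}\,S_v(z)\le2\eta\|z\|$. Also $0\le\mathrm E\,S_v(z)\le M<\eta\|z\|$. So the two averages differ by at most $2\eta\|z\|$.

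If $\|z\|\le L$, round $z$ down to a point $z'\in G$ with $\|z-z'\|\le\eta M$. By (2), moving from $z'$ to $z$ raises each of the two averages by an amount in $[0,\eta M]$. So at $z$ they differ by at most $\eta\|z'\|+\eta M\le2\eta\max(M,\|z\|)$. ■

The next lemma is deterministic. The error inherited from a child $v$ scales with $a_v$, and the sample average of $a_v$ need not concentrate. But this error is also at most $\|z\|$, so we only need the truncated average in (A).

**Lemma 5.2** *Let $7\lambda\eta<1$. Suppose that the draws at $u$ are $\eta$-good, and that $\widehat g_v$ is $\eta$-close to $g_v$ for every sampled child $v$. Then $\widehat h_u$ is $7\lambda\eta$-close to $h_u$.*

**Proof :** Fix $z\geq\mathbf 0$ and put $B=\max(M,\|z\|)$. For a sampled child $v$, let $\widehat S_v(z)=\widehat f_v(\mathbf 0)-\widehat f_v(z)$ and $e_v=|\widehat S_v(z)-S_v(z)|$.

Both savings lie in $[0,\|z\|]$ by Claim 3.1, so $e_v\le\|z\|$. Moreover, the shift of $\widehat g_v$ cancels when we compare the points $\mathbf 0$ and $z$:

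$$e_v=\big|(\widehat g_v-g_v)(\mathbf 0)-(\widehat g_v-g_v)(z)\big|\ \le\ \eta\big(g_v(\mathbf 0)+g_v(z)\big)\ \le\ \eta\big(2a_v+\|z\|\big).$$

These two bounds give $e_v\le\eta\|z\|+2\eta\min\big(\tfrac{\|z\|}{2\eta},a_v\big)$. By (A), it follows that $\widehat{\mathrm E}\,e_v\le\eta B+4\eta B$.

Let $\sigma=\widehat h_u(\mathbf 0)-h_u(\mathbf 0)$, which does not depend on $z$. Using (B), we get

$$\big|\widehat h_u(z)-\sigma-h_u(z)\big|=\big|\widehat{\mathrm E}\,\widehat S_v(z)-\mathrm E\,S_v(z)\big|\ \le\ \widehat{\mathrm E}\,e_v+2\eta B\ \le\ 7\eta B.$$

Finally, $a_v\le\|z\|+f_v(z)$ by (2). Hence $B\le\|z\|+\mathrm E f_v(z)\le\lambda h_u(z)$. ■

## 6 The SAA bound for $k$-stage programs

**Theorem 6.1** *Let $0<\gamma\le1$ and $0<\delta<1$, and put $\eta_i=\frac{\gamma}{3(7\lambda)^i}$. Suppose that*

$$N_i\ \ge\ \mathcal N\Big(\eta_i,\ \frac{\delta}{kN_1\cdots N_{i-1}}\Big)\qquad\text{for }i=1,\dots,k-1.$$

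*Then, with probability at least $1-\delta$, the function $\widehat h$ is $\frac\gamma3$-close to $h$, and every optimal solution $\widehat x$ of the sample average problem satisfies $h(\widehat x)\le(1+\gamma)OPT$. With the least such integers $N_i$, the total number of samples is bounded by (1).*

**Proof :** Condition on the sampled tree down to level $i$. This level has at most $N_1\cdots N_{i-1}$ nodes. By Lemma 5.1, the draws at all of them are $\eta_i$-good except with probability at most $\delta/k$. So with probability at least $1-\delta$ this holds at every level $i<k$, and we assume that it does.

We show, for $i=k-1,\dots,1$, that $\widehat h_u$ is $\eta_{i-1}$-close to $h_u$ at every sampled node $u$ of level $i$. For each sampled child $v$ of $u$, the function $\widehat g_v$ is $\eta_i$-close to $g_v$. Indeed, the two are equal if $v$ is a leaf, and otherwise this follows from the induction hypothesis and Lemma 4.1(i). Since $7\lambda\eta_i=\eta_{i-1}$, Lemma 5.2 completes the step.

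At the root we get that $\widehat h$ is $\frac\gamma3$-close to $h$. Lemma 4.1(ii) then gives the guarantee, because $\frac{1+\gamma/3}{1-\gamma/3}\le1+\gamma$.

To count the samples, let $\Lambda=m\ln(2m\lambda/\gamma)+\ln(1/\delta)$. By induction on $i$, we have $\ln(N_1\cdots N_{i-1})=O_k(\Lambda)$ and $N_i=O_k(\lambda^{2i}\Lambda/\gamma^2)$. The total is at most $kN_1\cdots N_{k-1}$, which gives (1). ■

Since $m$ is at most the input size, this proves Theorem 7.5 of [10] for all $\epsilon>0$ at once.

The proof also covers continuous distributions with measurable data and $OPT<\infty$. Finiteness of the tree was used only to make the functions $f_u$ and the means $M$ finite, and this also follows from (b), $OPT<\infty$ and the inequalities of Claim 3.1.

## 7 Applications

**Linear programs** When $\mathcal P$ is an explicitly given polyhedron and $k$ is fixed, the sample average problem is a linear program whose size is polynomial in the input size, $\lambda$, $1/\gamma$ and $\ln(1/\delta)$. Theorem 6.1 therefore yields the fully polynomial randomized approximation scheme of [10]. There, the additive error is removed by a separate sampling step that bounds $OPT$ from below, for a subclass of the programs and under extra assumptions [10, Section 7.1]. That step is no longer needed. For rounding the resulting solutions in covering and facility location problems, see [1, 10].

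**Integer programs** Suppose that the decisions $x$ and $y$, and any chosen coordinates of $s$, must be integral, and that (a) and (b) hold for this integer program. Theorem 6.1 remains true, with all functions defined on $\mathbb Z^m_{\ge0}$. The only change is in Lemma 5.1, where we replace each grid point $z'$ by its coordinatewise ceiling. The rounding step still works, because $z'\le\lceil z'\rceil\le z$ whenever $z\ge z'$ is integral.

The sampled integer program may be hard to solve exactly. An approximation algorithm suffices if we repeat the method and keep the best run, as Charikar, Chekuri and Pál [2] do for two stages. As in Theorem 6.1, the guarantee concerns the first-stage decision, evaluated with optimal later decisions.

**Corollary 7.1** *Let $\alpha\ge1$. Suppose that an algorithm, given a sample average problem, returns $\widehat x\in\mathcal P$ and a value $V$ with $\widehat h(\widehat x)\le V\le\alpha\inf_{\mathcal P}\widehat h$. Run it on $\tau=\lceil\frac6\gamma\ln\frac2\delta\rceil$ independent sample average problems, each built as in Theorem 6.1 with failure probability $\delta/(2\tau)$. With probability at least $1-\delta$, the run with the least $V$ satisfies $h(\widehat x)\le\alpha(1+\gamma)OPT$.*

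**Proof :** Put $\eta=\gamma/3$, and in each run let $Z=\inf_{\mathcal P}\widehat h\ge0$. Sample averages are unbiased, and the expectation of an infimum is at most the infimum of the expectations. Induction from the leaves therefore shows that $\widehat f_u(z)$ has expectation at most $f_u(z)$, given that $u$ is sampled. Hence $Z$ has expectation at most $OPT$. This is the usual downward bias of SAA (see [5]).

By Markov's inequality, the probability that $Z>(1+\eta)OPT$ in every run is at most $(1+\eta)^{-\tau}\le\delta/2$. So with probability at least $1-\delta$, the selected run has $V\le\alpha(1+\eta)OPT$, and $\widehat h$ is $\eta$-close to $h$ in every run. In the selected run, with shift $\sigma$, we then have

$$(1-\eta)h(\widehat x)\ \le\ \big(\widehat h(\widehat x)-Z\big)+(Z-\sigma)\ \le\ \big(1-\tfrac1\alpha\big)V+(1+\eta)OPT\ \le\ \alpha(1+\eta)OPT.$$

Dividing by $1-\eta$ completes the proof. ■
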